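\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Grass}{Grass}
\DeclareMathOperator{\rowsp}{rowsp}

\begin{document}

\title{Pole Placement over Finite Fields\\ in the Critical Case $n=mp$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over an algebraically closed field, a non-degenerate linear system with
$m$ inputs, $p$ outputs and McMillan degree $n=mp$ can be given any
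closed loop characteristic polynomial by static output feedback. Gorla
and Rosenthal found that over $\F_2$, for $m=p=2$, the extended pole
placement map of such a system is never onto. We ask whether some other
finite field, or some other size, behaves better.

The answer is no. For all $m,p\geq 2$ and every finite field $\F_q$, the
extended map of a non-degenerate system with $n=mp$ misses at least
$(q-1)q^{n-3}$ rational points. For $q\geq 3$ the same bound holds for
the ordinary pole placement map. We also consider degenerate systems of
degree $mp$. If $q>(m-1)(p-1)+1$, their pole placement map can be onto
only if it is affine. We construct surjective non-affine examples
whenever $q\leq\max\{m,p\}-2$, and show that this range is exact when
$\min\{m,p\}=2$.
\end{abstract}

\section{Introduction}\label{sec:1}

Consider a linear system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\]
over a field $\F$, with $n$ states, $m$ inputs and $p$ outputs. We take
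the realization to be minimal, so that the transfer function
$G(s)=C(sI-A)^{-1}B$ has McMillan degree $n$. The effect of a feedback law
$u=Ky$ on the poles is recorded by the \emph{pole placement map}
\[
\chi:\ \F^{m\times p}\longrightarrow
\{\text{monic polynomials of degree } n\},\qquad
K\longmapsto\det(sI-A-BKC).
\]
The system is \emph{pole assignable} if $\chi$ is onto.

More generally, a point $W=\rowsp[K_1\ K_2]$ of the Grassmann variety
$\Grass(m,\F^{m+p})$, with $K_1$ of size $m\times m$, has the closed loop
polynomial
\begin{equation}\label{closed}
\phi_W(s)=\det\begin{bmatrix} sI-A & B\\ K_2C & K_1\end{bmatrix}
=\det(sI-A)\det\bigl(K_1-K_2G(s)\bigr).
\end{equation}
It has degree at most $n$ and is defined up to a scalar. For
$W=\rowsp[I\ K]$ it equals $\chi(K)$.

\begin{definition}
The system is \emph{non-degenerate} if $\phi_W\neq0$ for every $W$
defined over the algebraic closure $\bar\F$.
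\end{definition}

For a non-degenerate system, $W\mapsto\phi_W$ is a morphism. On rational
points it gives the \emph{extended pole placement map}
\[
\hat\chi:\ \Grass(m,\F^{m+p})\longrightarrow\PP^n(\F).
\]

The critical case is $n=mp$, where there are as many gains as poles. If
$\F$ is algebraically closed, a generic system of this degree is
non-degenerate, and non-degeneracy makes both $\chi$ and $\hat\chi$ onto.
This is due to Brockett and Byrnes~\cite{br81} over the complex numbers
and to Gorla and Rosenthal~\cite{go09} in positive characteristic. Over
the real numbers parity matters. Non-degeneracy still suffices when the
degree of the Grassmann variety is odd~\cite{br81}, while for $m$ and $p$
both even an open set of systems is not pole assignable~\cite{er02}; see
also~\cite{ro98}.

For finite fields, the closest earlier result we know is the last theorem
of~\cite{go09}. It states that $\hat\chi$ is never onto when $\F=\F_2$,
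$m=p=2$ and $n=4$, and it is proved by listing the possible centers of
projection. This leaves a natural question: is there any finite field, and
any size $m,p\geq2$, for which some non-degenerate system of degree $mp$
has an onto extended pole placement map? (If $m=1$ or $p=1$, then
$\hat\chi$ is a projective linear isomorphism.) Candidates are plentiful,
since the monomial systems of~\cite{go09} are non-degenerate and exist
over every field with at least $m+p-1$ elements. Our main result answers
the question.

From now on $\F$ is a finite field with $q$ elements, $m,p\geq2$ and
$n=mp$.

\begin{theorem}\label{main}
Let $(A,B,C)$ be a non-degenerate system over $\F$ of McMillan degree
$n=mp$, where $m,p\geq2$.
\begin{enumerate}
\item[(a)] The map $\hat\chi$ is not onto. It misses at least
$(q-1)q^{n-3}$ points of $\PP^n(\F)$.
\item[(b)] If $q\geq3$, then $\chi$ misses at least $(q-1)q^{n-3}$ monic
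polynomials of degree $n$.
\item[(c)] If $q=2$ and $\min\{m,p\}=2$, then $\chi$ is not onto.
\end{enumerate}
\end{theorem}

For $q$ very large compared with $m$ and $p$, non-surjectivity is
suggested by the theory of exceptional covers~\cite{gu07}. There, a finite
separable cover that is onto over a large finite field has to be
bijective, and the Grassmann variety has more points than $\PP^n$. We do
not use this theory, and part~(a) needs no hypothesis on $q$.

Degenerate systems can be pole assignable. If $G(s)$ has rank one over
$\F(s)$, then $\chi$ is an affine map, and it may well be bijective. The
next theorem shows that over a large field nothing else occurs.

\begin{theorem}\label{rankbound}
Let $m,p\geq 2$. If a system over $\F$ of McMillan degree $mp$ is pole
assignable and $r=\rank G(s)\geq2$, then
\[
(q-1)\bigl((r-2)q+r-1\bigr)\leq(m-1)(p-1).
\]
In particular, pole assignability forces $r\leq2$ when
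$q\geq\max\{m,p\}$. When $q>(m-1)(p-1)+1$, a system of degree $mp$ is pole
assignable if and only if $G(s)$ has rank one and its entries are linearly
independent over $\F$.
\end{theorem}

Some restriction on $q$ is necessary here.

\begin{theorem}\label{ranktwo}
Let $m,p\geq2$. If $q\leq\max\{m,p\}-2$, then there is a pole assignable
system over $\F$ of McMillan degree $mp$ whose transfer function has rank
two. If $\min\{m,p\}=2$, such a system exists only if
$q\leq\max\{m,p\}-2$.
\end{theorem}

Two points remain open when $\min\{m,p\}\geq3$. We do not decide whether
the ordinary map $\chi$ of a non-degenerate system can be onto over
$\F_2$. Nor do we decide whether pole assignable systems of rank at least
two exist in the range $\max\{m,p\}-1\leq q\leq(m-1)(p-1)+1$.

In Section~\ref{sec:2} we prove parts (a) and (b) of Theorem~\ref{main}.
Surjectivity forces the rational points of the Hermann--Martin curve to be
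adjacent in the Grassmann variety, and non-degeneracy forbids this.
Section~\ref{sec:3} adds the points of degree two and proves
Theorem~\ref{rankbound}. Section~\ref{sec:4} contains the proofs of
Theorem~\ref{ranktwo} and Theorem~\ref{main}(c).

\section{The Hermann--Martin curve and a proof of Theorem~\ref{main}(a)
and~(b)}\label{sec:2}

Write $G=D^{-1}N$ with $D(s),N(s)$ left coprime and
$\det D=\det(sI-A)$. Then \eqref{closed} becomes
\begin{equation}\label{closed2}
\phi_W=\det\begin{bmatrix}K_1&K_2\\ N&D\end{bmatrix},\qquad
\chi(K)=\det(D-NK).
\end{equation}
The coefficients of $\phi_W$ are therefore linear forms in the Pl\"ucker
coordinates of $W$. In the chart $K_1=I$ this reads
\begin{equation}\label{expand}
\chi(K)=\sum_{|I|=|J|}(-1)^{|I|}g_{IJ}(s)\,K_{JI},\qquad
g_{IJ}=\det D\cdot G_{IJ},
\end{equation}
where $G_{IJ}$ and $K_{JI}$ denote minors. Up to sign, $g_{IJ}$ is the
maximal minor of $[N\ D]$ formed by the columns $J$ of $N$ and the columns
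of $D$ outside $I$. Since $G$ is strictly proper, $\deg g_{IJ}\leq n-|I|$.

Transposing $G$ and $K$ leaves \eqref{expand} unchanged and permutes the
Pl\"ucker coordinates up to sign. Thus $m$ and $p$ can be exchanged in all
our statements.

The Hermann--Martin curve~\cite{ma78} of the system is
\[
h(a)=\rowsp[N(a)\ D(a)]\quad(a\in\bar\F),\qquad h(\infty)=\rowsp[0\ I].
\]
Each of these subspaces has dimension $p$. For a polynomial $\phi$ of
degree at most $n$, let $\phi(\infty)$ be its coefficient of $s^n$. Then
$\phi_W(\infty)=\det K_1$, and for every $a\in\PP^1(\bar\F)$
\begin{equation}\label{meet}
\phi_W(a)=0\quad\Longleftrightarrow\quad W\cap h(a)\neq\{0\}.
\end{equation}

\begin{definition}
Two $p$-dimensional subspaces are \emph{adjacent} if their intersection
has dimension $p-1$.
\end{definition}

Notice that $h(a)$ is adjacent to $h(\infty)$ exactly when $\rank N(a)=1$.
The first lemma compares the number of compensators with the number of
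polynomials after two Schubert hypersurfaces have been removed. It does
not assume non-degeneracy.

\begin{lemma}\label{count}
Let $a\neq b$ be points of $\PP^1(\F)$ such that $h(a)$ and $h(b)$ are not
adjacent. Then at least $(q-1)q^{n-3}$ points $\phi\in\PP^n(\F)$ with
$\phi(b)\neq0$ are not of the form $\phi_W$ with $W$ defined over $\F$.

In particular, a pole assignable system has $\rank N(a)=1$ for all
$a\in\F$.
\end{lemma}

\begin{proof}
Let $r=p-\dim(h(a)\cap h(b))$. If $r=0$, then by \eqref{meet} all the
$q^{n-1}$ points with $\phi(a)=0\neq\phi(b)$ are missed.

Assume $r\geq2$. Choose coordinates over $\F$ in which
\[
h(b)=\rowsp[0\ I_p],\qquad
h(a)=\rowsp\left[\begin{array}{cc|cc}I_r&0&0&0\\0&0&0&I_{p-r}
\end{array}\right].
\]
The complements of $h(b)$ are the subspaces $\rowsp[I\ K]$. Such a
subspace is also a complement of $h(a)$ if and only if the upper left
$r\times r$ block of $K$ is invertible. Since $n=mp$, the number of
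rational $W$ with $\phi_W(a)\phi_W(b)\neq0$ is
\[
q^n\prod_{i=1}^r(1-q^{-i})\leq q^n(1-q^{-1})(1-q^{-2}).
\]
On the other hand, $\PP^n(\F)$ has $q^n(1-q^{-1})$ points with
$\phi(a)\phi(b)\neq0$. The difference is at least $(q-1)q^{n-3}$.

For the last statement take $b=\infty$. The points with
$\phi(\infty)\neq0$ correspond to the monic polynomials of degree $n$.
\end{proof}

The second lemma is the form in which we use non-degeneracy.

\begin{lemma}\label{codim}
Assume that the system is non-degenerate. Let
$Z\subset\Grass(m,\bar\F^{m+p})$ be a non-empty closed subvariety of
codimension $c$. If $k$ independent linear forms on $\bar\F[s]_{\leq n}$
vanish at $\phi_W$ for all $W\in Z$, then $k\leq c$.
\end{lemma}

\begin{proof}
Complete the $k$ forms to a basis by $n+1-k$ further forms. If $k>c$, then
$n+1-k\leq n-c=\dim Z$. The corresponding $n+1-k$ linear equations in the
Pl\"ucker coordinates then have a common solution $W$ on the projective
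variety $Z$. This gives $\phi_W=0$, a contradiction.
\end{proof}

We apply this to Schubert varieties. For a subspace $L$ of dimension $l$,
set
\[
Z_j(L)=\{W:\dim(W\cap L)\geq j\}.
\]
If $\max\{0,l-p\}\leq j\leq\min\{m,l\}$, this variety is non-empty and has
codimension $j(p-l+j)$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Lemma~\ref{count} it suffices to show that $h(0)$, $h(1)$ and
$h(\infty)$ are not pairwise adjacent. Assume that they are, and let
\[
L=h(0)\cap h(1),\qquad L'=h(0)+h(1).
\]
These spaces have dimension $p-1$ and $p+1$.

If $h(\infty)$ contains $L$, set $Z=Z_1(L)$. Otherwise
$h(\infty)\cap h(0)$ and $h(\infty)\cap h(1)$ are distinct hyperplanes of
$h(\infty)$, so they span it. All three subspaces are then hyperplanes of
$L'$, and we set $Z=Z_2(L')$.

Because $m,p\geq2$, in both cases $Z$ is non-empty of codimension $2$.
Every $W\in Z$ meets each of $h(0)$, $h(1)$ and $h(\infty)$. By
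\eqref{meet}, the three independent forms $\phi(0)$, $\phi(1)$,
$\phi(\infty)$ vanish at $\phi_W$. This contradicts Lemma~\ref{codim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By Lemma~\ref{count}, applied with $b=\infty$, it suffices to show that
$h(a)$ is adjacent to $h(\infty)$ for at most two values $a\in\F$.

The variety $Z=Z_2(h(\infty))$ has codimension $4$ and is given by
$\rank K_1\leq m-2$. Let $W\in Z$. After row operations, two rows of
$K_1-K_2G(s)$ are strictly proper, so $\deg\phi_W\leq n-2$ by
\eqref{closed}. Moreover $W$ meets every hyperplane of $h(\infty)$, so
$\phi_W(a)=0$ whenever $h(a)$ is adjacent to $h(\infty)$.

Three such values of $a$, together with the coefficients of $s^n$ and
$s^{n-1}$, would give five linear forms vanishing at all these $\phi_W$.
They are independent since $n\geq4$. This contradicts Lemma~\ref{codim}.
\end{proof}

\begin{remark}
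Part (b) also gives an obstruction over infinite fields. Let $(A,B,C)$
have entries in a discrete valuation ring $\mathcal O$ whose residue field
is $\F$, with $q\geq3$. Assume that the reduced system is non-degenerate
of degree $mp$. Suppose that a feedback $K$ over the fraction field
assigns a monic polynomial $\phi\in\mathcal O[s]$.

Represent $W=\rowsp[I\ K]$ by a matrix over $\mathcal O$ whose reduction
has full rank. By \eqref{closed}, $\phi_W$ is integral with non-zero
reduction, so it is a unit multiple of $\phi$. Hence the reduction of
$\phi$ is assignable over $\F$. It follows that at least $(q-1)q^{n-3}$
residue classes of monic polynomials contain no polynomial that is
assignable over the fraction field.
\end{remark}

\section{Degenerate systems and a proof of
Theorem~\ref{rankbound}}\label{sec:3}

In this section non-degeneracy is not assumed. The domain and the target
of $\chi$ both have $q^n$ elements, so pole assignability means that
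$\chi$ is bijective.

\begin{example}\label{rankone}
If $G$ has rank one, then \eqref{expand} reduces to
\[
\chi(K)=\det D\cdot\bigl(1-\operatorname{tr}(GK)\bigr).
\]
This affine map is bijective if and only if the entries of $G$ are
linearly independent over $\F$. Over every field, an example of McMillan
degree $n$ is the matrix with entries $s^{(i-1)m+j-1}/s^n$, for
$1\leq i\leq p$ and $1\leq j\leq m$.
\end{example}

\subsection{Points of degree two}

Let $\E=\F_{q^2}$, and let a bar denote conjugation over $\F$. Exactly a
fraction $q^{-2}$ of the monic polynomials of degree $n$ vanishes at a
given $\alpha\in\E\setminus\F$. For a pole assignable system and a
uniformly chosen $K$, we therefore have
\begin{equation}\label{equi}
\Pr\bigl(D(\alpha)-N(\alpha)K\text{ is singular}\bigr)=q^{-2}.
\end{equation}

\begin{lemma}\label{quad}
If \eqref{equi} holds, then $\rank N(\alpha)\leq2$.
\end{lemma}

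\begin{proof}
Assume $r=\rank N(\alpha)\geq3$. After a preliminary feedback,
$D(\alpha)$ is invertible. Write $G(\alpha)=YX$, with $Y$ of size
$p\times r$ and $X$ of size $r\times m$. The matrix in \eqref{equi} is
singular if and only if $I_r-XKY$ is.

We first describe the distribution of this matrix. The space
$\rowsp X\cap\rowsp\bar X$ has a basis defined over $\F$, say of $b$
vectors. Complete it to a basis of $\rowsp X$ by $r-b$ vectors
$x'+\alpha x''$, with $x',x''$ defined over $\F$. The $2r-b$ rational
vectors so obtained span $\rowsp X+\rowsp\bar X$, hence they are
independent. Do the same for the columns of $Y$, with $b'$ in place of
$b$. In these bases $I_r-XKY$ becomes a matrix $T$ with independent
entries. Those in the upper left $b\times b'$ block are uniform on cosets
of $\F$, and all the others are uniform on $\E$.

Suppose $b<r$. Then the last row of $T$ is uniform on $\E^r$, so $T$ is
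singular with probability $q^{-2}+(1-q^{-2})\theta$. Here $\theta$ is the
probability that the first $r-1$ rows are dependent. The first row plus
$\alpha$ times the second takes every value in $\E^r$, so $\theta>0$. This
contradicts \eqref{equi}. The case $b'<r$ is symmetric.

It remains to treat $b=b'=r$. After a change of bases over $\F$,
\[
T=K'+\alpha\begin{bmatrix}I_\rho&0\\0&0\end{bmatrix}
\]
for some $\rho\leq r$, with $K'$ uniform on $\F^{r\times r}$. For all
$0\leq\rho\leq r$, let $q^{-2}+\epsilon(r,\rho)$ be the probability that a
matrix of this form is singular. We put $\epsilon(0,0)=-q^{-2}$. We must
show that $\epsilon(r,\rho)\neq0$ for $r\geq3$.

For $\rho=r$ this is a standard count of eigenvectors; compare~\cite{fu02}.
The kernel of $T$ meets its conjugate trivially. So $j$ independent kernel
vectors $y'+\alpha y''$ have $2j$ components $y',y''$ that are independent
over $\F$. Any such $j$-tuple lies in the kernel with probability
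$q^{-2jr}$. The expected number of lines in the kernel is thus
\[
\frac{(1-q^{-r})(1-q^{1-r})}{q^2-1},
\]
and the expected number of planes is at most $1/|\mathrm{GL}_2(\E)|$. For
$r\leq3$ the kernel has dimension at most one, which gives
\[
\epsilon(1,1)=-q^{-2},\qquad\epsilon(2,2)=-q^{-3},\qquad
\epsilon(3,3)=-q^{-5}.
\]
In a non-zero $\E$-vector space, the number of lines minus $q^2$ times the
number of planes is at most one. Hence for $r\geq4$
\[
q^{-2}+\epsilon(r,r)\geq\frac1{q^2-1}
\left((1-q^{-4})(1-q^{-3})-\frac1{q^4-1}\right)>q^{-2}.
\]
For $q=2$ the last inequality is $\frac{105}{128}-\frac1{15}>\frac34$. For
$q\geq3$ it follows from $q^{-2}-q^{-3}-q^{-4}\geq5q^{-4}$. Thus
$\epsilon(r,r)\neq0$, and $\epsilon(r,r)\geq-q^{-r-1}$, for all $r$.

For $\rho<r$, the last row $x$ of $T$ is uniform on $\F^r$. If $x=0$, then
$T$ is singular. Otherwise restrict the remaining rows to $\ker x$. This
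gives a matrix of the same form and of size $r-1$. Its parameter is $\rho$
if one of the last $r-\rho$ entries of $x$ is non-zero, and $\rho-1$ if
not. Therefore
\[
\epsilon(r,\rho)=q^{-r}(1-q^{-2})+(1-q^{\rho-r})\,\epsilon(r-1,\rho)
+(q^{\rho-r}-q^{-r})\,\epsilon(r-1,\rho-1),
\]
where the last term is absent for $\rho=0$.

It follows by induction on $r$ that $\epsilon(r,\rho)>0$ for $\rho<r$.
Indeed only the middle term can be negative, and only when $\rho=r-1$. It
is then at least $-(1-q^{-1})q^{-r}$, which the first term outweighs.
\end{proof}

\subsection{The rank of the transfer function}

We use the following facts from Forney~\cite{fo75}. Every subspace of
$\F(s)^m$ is the row space of a \emph{minimal basis}. This is a polynomial
matrix with coprime maximal minors whose matrix of leading row
coefficients has full row rank. The sum of its row degrees, called its
degree, is the largest degree of a maximal minor. Every polynomial vector
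in the row space is a polynomial combination of the rows. If it is
non-zero, its degree is at least the smallest row degree.

\begin{proof}[Proof of Theorem~\ref{rankbound}]
Write $G=YG_0X$, where $X$ and $Y^T$ are minimal bases with $r$ rows, of
degrees $\delta_X$ and $\delta_Y$.

If $Gz=0$ for a non-zero $z\in\F^m$, then adding $z$ to a column of $K$
does not change $\chi(K)$. As $\chi$ is injective, the $m$ columns of $X$
are linearly independent over $\F$. They lie in an $\F$-vector space of
dimension $\delta_X+r$, so $\delta_X\geq m-r$. In the same way
$\delta_Y\geq p-r$.

For $|I|=|J|=r$ we have $g_{IJ}=g\,Y_IX_J$, where $g=\det D\det G_0\neq0$.
The products $Y_IX_J$ are coprime, so $g$ is a polynomial and is the
greatest common divisor of these $g_{IJ}$. Since $\deg g_{IJ}\leq n-r$,
\begin{equation}\label{degg}
\deg g\leq n-r-\delta_X-\delta_Y\leq(m-1)(p-1)+r-1.
\end{equation}

Each of these $g_{IJ}$ is a determinant containing $r$ columns of $N$. It
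therefore vanishes at $\alpha\in\bar\F$ to order at least
$r-\rank N(\alpha)$. By Lemmas~\ref{count} and~\ref{quad}, $g$ vanishes to
order at least $r-1$ on $\F$ and to order at least $r-2$ on
$\E\setminus\F$. Hence
\[
(r-1)q+(r-2)(q^2-q)\leq\deg g.
\]
Together with \eqref{degg} this is the stated inequality.

Its left side is at least $q-1$ for $r\geq2$, and at least $(q-1)(q+2)$
for $r\geq3$. The remaining assertions follow from this and from
Example~\ref{rankone}.
\end{proof}

\section{Transfer functions of rank two}\label{sec:4}

\subsection{Pole assignable systems over small fields}

The construction below turns Lemma~\ref{count} around. The rank of $N(s)$
is two, but it drops to one at every element of $\F$.

By transposition we may assume $m\geq p$, so that the hypothesis of
Theorem~\ref{ranktwo} is $q\leq m-2$. Let $\pi$ be a monic irreducible
polynomial of degree $p$. Choose a monic polynomial $t$ of degree $m-1$
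such that $1,t,\ldots,t^{p-1}$ is a basis of $\F[s]/(\pi)$.

Such a $t$ exists. If $m>p$, take $t=s+\pi s^{m-1-p}$. If $m=p$, then
$p\geq4$. The $q^{p-1}$ monic polynomials of degree $p-1$ are distinct
modulo $\pi$, and the proper subfields of $\F_{q^p}$ together have fewer
than $q^{p-1}$ elements.

Set
\[
R=s^{m-2-q}(s^q-s),\qquad d=t+\pi s^{m-1}.
\]
Let $e_1,\ldots,e_p$ be the standard row vectors. Define $D$ to be the
matrix with rows
\[
sR\,e_1+e_p,\qquad e_1+d\,e_2,\qquad t\,e_i-e_{i-1}\quad(i=3,\ldots,p).
\]
Define $N$ to be the $p\times m$ matrix whose first two rows are
\[
\begin{bmatrix}
R&0&0&\cdots&0\\
0&\pi&\pi s&\cdots&\pi s^{m-2}
\end{bmatrix}
\]
and whose other rows are zero.

\begin{proposition}\label{construction}
The transfer function $G=D^{-1}N$ is strictly proper, has rank two and
McMillan degree $mp$, and is pole assignable over $\F$.
\end{proposition}

\begin{proof}
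The second row of $D$ has degree $m+p-1$ and the others have degree $m-1$.
The leading row coefficients form the identity matrix. Each row of $N$ has
smaller degree than the same row of $D$. So $G$ is strictly proper of rank
two, and $\det D$ is monic of degree $mp$.

We show that $K\mapsto\det(D-NK)$ is injective. It is then onto, which
also shows that $D$ and $N$ are left coprime.

Let $-x=-(x_1,\ldots,x_p)$ be the first row of $K$. The first two rows of
$D-NK$ are
\[
\bigl((s+x_1)R,\ x_2R,\ \ldots,\ x_{p-1}R,\ 1+x_pR\bigr)
\qquad\text{and}\qquad e_1+d\,e_2+\pi k(s).
\]
Here $k(s)$ is a row vector of degree at most $m-2$, whose coefficients
are the negatives of the remaining rows of $K$.

Let $M_x$ be obtained from $D-NK$ by deleting the second row, and put
$\xi=\sum_{j=2}^px_jt^{p-j}$. The column vector $v$ with entries
\[
v_1=-(1+R\xi),\qquad v_j=(s+x_1)R\,t^{p-j}\quad(j=2,\ldots,p)
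\]
satisfies $M_xv=0$. Since $x_1\in\F$, every root of $v_p=(s+x_1)R$ is a
root of $R$. So $v_1$ and $v_p$ are coprime, and the vector of cofactors
along the second row is a polynomial multiple of $v$. Both $v_2$ and the
$(2,2)$ cofactor are monic of degree $(p-1)(m-1)$, so the two vectors are
equal. This yields
\[
\det(D-NK)=v_1+dv_2+\pi\,kv
\equiv-1+R\bigl((s+x_1)t^{p-1}-\xi\bigr)\pmod\pi .
\]
The polynomial $R$ is invertible modulo $\pi$, and $1,t,\ldots,t^{p-1}$ is
a basis modulo $\pi$. The determinant therefore determines $x$, and then
also $kv$.

Finally, the maximal minors of $M_x$ are coprime, so $M_x$ is a minimal
basis. All its row degrees equal $m-1$. A non-zero polynomial row vector
annihilating $v$ thus has degree at least $m-1$. Hence $kv$ determines
$k$.
\end{proof}

This proves the first assertion of Theorem~\ref{ranktwo}.

\subsection{Systems with two outputs}

In the rest of the paper $p=2$, and we consider a pole assignable system
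with $\rank G=2$.

For $u,v\in\F[s]^2$ write $u\wedge v=\det[u\ v]$. Let $D_1,D_2$ be the
columns of $D$, and let $\cN$ be the $\F$-span of the columns of $N$. We
saw in the proof of Theorem~\ref{rankbound} that $\dim\cN=m$. Since $G$ is
strictly proper, $D_1$ and $D_2$ are independent modulo $\cN$. The pole
placement map can be written as
\[
\chi(k_1,k_2)=(D_1+k_1)\wedge(D_2+k_2),\qquad k_1,k_2\in\cN.
\]
For $z=(z_1,z_2)\in\cN^2$ let $\ell(z)=z_1\wedge D_2+D_1\wedge z_2$. Then
\[
\chi(k+z)-\chi(k)=\ell(z)+k_1\wedge z_2+z_1\wedge(k_2+z_2).
\]
So the injectivity of $\chi$ means that
\begin{equation}\label{inj}
\ell(z)\notin\cN\wedge z_1+\cN\wedge z_2\qquad\text{for all }z\neq0.
\end{equation}
In particular $\ell:\cN^2\to\F[s]_{<n}$ is an isomorphism. We set
\[
H=\operatorname{span}_\F\{u\wedge v:u,v\in\cN\},\qquad\cE=\ell^{-1}(H).
\]
The elements of $H$ have degree at most $n-2$, and they vanish on $\F$ by
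Lemma~\ref{count}.

\begin{remark}\label{dyads}
The sum of two matrices of rank one with different row spaces and
different column spaces has rank two. So in a linear space of $m\times2$
matrices of rank at most one, the non-zero matrices share their row space
or share their column space. If the dimension is at least three, they must
share their row space.
\end{remark}

Call a hyperplane $\cU\subset\cN$ \emph{flat} if $u\wedge v=0$ for all
$u,v\in\cU$.

\begin{lemma}\label{flat}
If $\cN$ contains a flat hyperplane, then $q\leq m-2$.
\end{lemma}

\begin{proof}
Write $\cU=Uu$, where $u\in\F[s]^2$ and $U\subset\F[s]$ has dimension
$m-1$. Let $\cN=\cU\oplus\F w$, and put $R=u\wedge w\neq0$ and
$P_i=u\wedge D_i$. Then $H=UR$.

If $z_i\in\cN\setminus\cU$, then $\cN\wedge z_i=H$. So \eqref{inj} gives
$\cE\subset\cU^2$, that is,
\[
UR\subset H':=\ell(\cU^2)=UP_1\oplus UP_2.
\]
For $x=(x_1,x_2)$ we obtain a linear map between spaces of dimension
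$2m-2$:
\[
U^2\longrightarrow H',\qquad
(f_1,f_2)\longmapsto f_1(P_2+x_2R)-f_2(P_1+x_1R).
\]
Let $\Delta(x)$ be its determinant. The part of the map that depends on
$x$ takes values in $UR$, so $\deg\Delta\leq m-1$. For $x\in\F^2$, the map
is the linear part of the affine map
$(f_1,f_2)\mapsto\chi(x_1w+f_1u,\,x_2w+f_2u)$. Hence $\Delta$ has no zero
in $\F^2$.

Let $y_i=-P_i/R\in\F(s)$. For all but finitely many $\alpha\in\bar\F$,
the map at $x=(y_1(\alpha),y_2(\alpha))$ is not onto. Indeed every
polynomial in its image vanishes at $\alpha$, while some element of $UR$
does not. Therefore $\Delta(y_1,y_2)=0$. In particular $y_1$ and $y_2$ are
not both constant, and they parametrize a plane curve of some degree
$\delta\leq m-1$.

By L\"uroth's theorem this curve has a birational parametrization over
$\F$ by three coprime binary forms of degree $\delta$. The curve has no
rational point in the affine plane, so all $q+1$ points of $\PP^1(\F)$ are
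sent to the line at infinity. One of the forms is thus non-zero with $q+1$
roots, and $q+1\leq\delta\leq m-1$.
\end{proof}

\begin{lemma}\label{exists}
If $q\geq m-1$, then $\cN$ contains a flat hyperplane.
\end{lemma}

\begin{proof}
Assume that it does not. Write $N=TX$, where $X$ is a minimal basis with
row degrees $\delta_1\geq\delta_2$. Then $\det T$ is the polynomial $g$ in
the proof of Theorem~\ref{rankbound}, taken with $Y=I$. That proof gives
\[
(s^q-s)\mid g,\qquad\deg g+\delta_1+\delta_2\leq2m-2,\qquad
\delta_1+\delta_2\geq m-2.
\]
Hence $\deg g\leq m\leq q+1$, so all roots of $g$ lie in $\F$. Also
$\delta_1+\delta_2\leq m-1$. The $\F$-span $\cX$ of the columns of $X$
therefore has codimension at most one in
\[
\cV=\F[s]_{\leq\delta_1}\oplus\F[s]_{\leq\delta_2}.
\]
If $\delta_2=0$, the vectors of $\cX$ with second entry zero give a flat
hyperplane. So $\delta_2\geq1$.

Let $\alpha\in\E\setminus\F$. Evaluation at $\alpha$ maps $\cV$ onto
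$\E^2$, and $T(\alpha)$ is invertible. If $\cX$ were also mapped onto
$\E^2$, then $D(\alpha)-N(\alpha)K$ would be uniform on $\E^{2\times2}$.
It would be singular with probability $1-(1-q^{-2})(1-q^{-4})>q^{-2}$,
contrary to \eqref{equi}. So $\cX$ is a hyperplane of $\cV$, and
$m=\delta_1+\delta_2+1$. Moreover $\cX$ contains every vector of $\cV$
that is divisible by an irreducible quadratic.

Suppose $\delta_1\geq2$. Then $m\geq4$ and $q\geq3$, and the irreducible
quadratics span $\F[s]_{\leq2}$. For $q\geq4$ this holds because there are
$q(q-1)/2>q$ monic ones. For $q=3$ they are $s^2+1$, $s^2+s+2$ and
$s^2+2s+2$, which are independent. Consequently $\cX$ contains each
summand of $\cV$ with $\delta_i\geq2$. This forces $\delta_2=1$, and then
the first summand gives a flat hyperplane.

We are left with $\delta_1=\delta_2=1$ and $m=3$. Every element of
$\bigwedge^2\cN$ is decomposable and there is no flat hyperplane, so
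$\bigwedge^2\cN\to H$ is an isomorphism. Thus $\dim\cE=3$, and
$\cN\wedge z_1+\cN\wedge z_2=H$ whenever $z_1,z_2$ are independent over
$\F$. By \eqref{inj}, $\cE$ consists of dependent pairs. By
Remark~\ref{dyads},
\[
\cE=\{(c_1z,c_2z):z\in\cN\}
\]
for some non-zero $(c_1,c_2)\in\F^2$. With $D_0=c_1D_2-c_2D_1$, this says
that $\cN\wedge D_0=H$.

The map $\bigwedge^2(\cN\oplus\F D_0)\to H$ now has a kernel of dimension
three. A ternary quadratic form over a finite field has a non-trivial
zero, so by the Pl\"ucker relation this kernel contains a non-zero
decomposable vector. That vector is not in $\bigwedge^2\cN$. Hence
$z\wedge(D_0+k)=0$ for some $z,k\in\cN$ with $z\neq0$. This contradicts
\eqref{inj} for the pair $(c_1z,c_2z)$.
\end{proof}

Lemmas~\ref{flat} and~\ref{exists} show that $q\geq m-1$ is impossible.
This completes the proof of Theorem~\ref{ranktwo}.

\subsection{Non-degenerate systems over the binary field}

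The proof of Theorem~\ref{main}(b) needs three elements of $\F$. For two
outputs, a double count takes the place of the third. It rests on the
standard fact that every non-zero linear combination of the coordinates of
a permutation of $\F^n$ takes all values equally
often~\cite[Section~7.5]{li97}.

\begin{proof}[Proof of Theorem~\ref{main}(c)]
We may assume $p=2$. Let $W$ be the annihilator of a plane with basis
$v_1,v_2$. By \eqref{closed2}, $\phi_W$ is a non-zero multiple of
$[N\ D]v_1\wedge[N\ D]v_2$. Non-degeneracy therefore gives
\begin{equation}\label{nd}
u\wedge v\neq0\quad\text{for all $\F$-independent }
u,v\in\cN\oplus\F D_1\oplus\F D_2.
\end{equation}
In particular $\rank G=2$. Assume that $\chi$ is onto.

For a linear form $\lambda$ on $\F[s]_{<n}$, let
$\omega(u,v)=\lambda(u\wedge v)$ for $u,v\in\cN$, and define
\begin{align*}
S_\lambda&=\{z\in\cN:\omega(z,\cN)=0\},\\
J_\lambda&=\{z\in S_\lambda:\lambda(z\wedge D_1)=\lambda(z\wedge D_2)=0\}.
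\end{align*}
If $S_\lambda=J_\lambda$, there are $c_1,c_2\in\cN$ with
$\lambda(z\wedge D_i)=\omega(z,c_i)$ for all $z\in\cN$. Then
\[
\lambda\bigl(\chi(k_1,k_2)-\det D\bigr)
=\omega(k_1+c_1,k_2+c_2)-\omega(c_1,c_2).
\]
A bilinear form vanishes on more than a fraction $1/q$ of all pairs. Since
$\chi$ is bijective, this is possible only for $\lambda=0$. Hence
\begin{equation}\label{gap}
|S_\lambda|\geq q\,|J_\lambda|\qquad\text{for }\lambda\neq0.
\end{equation}

Let $z\in\cN$ be non-zero. By \eqref{nd}, $z\wedge\cN$ has dimension
$m-1$, and adjoining $z\wedge D_1$ and $z\wedge D_2$ raises the dimension
to $m+1$. So $z$ lies in $S_\lambda$ for $q^{m+1}$ forms $\lambda$, and in
$J_\lambda$ for $q^{m-1}$ of them. Including $z=0$, we get
\[
\sum_\lambda\bigl(|S_\lambda|-q|J_\lambda|\bigr)
=(1-q)q^{2m}+(q^m-1)(q^{m+1}-q^m)=(1-q)q^m.
\]
This is exactly the contribution of $\lambda=0$. So equality holds in
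\eqref{gap} for every $\lambda\neq0$.

The forms vanishing on $H$ make up a space of dimension at least three. It
contains the coefficient of $s^{n-1}$ and the evaluations at $0$ and $1$.
For a non-zero $\lambda$ in this space we have $S_\lambda=\cN$. Equality
in \eqref{gap} then says that the pairing
\[
\cN\times(\F D_1\oplus\F D_2)\longrightarrow\F,\qquad
(z,v)\longmapsto\lambda(z\wedge v)
\]
has rank one. By Remark~\ref{dyads}, all these pairings vanish on one
non-zero vector $D_0\in\F D_1\oplus\F D_2$. In other words
$\cN\wedge D_0\subset H$.

The planes in $(\cN\oplus\F D_0)\otimes\bar\F$ correspond to a subvariety
of codimension two of the Grassmann variety. Their closed loop polynomials
lie in $H\otimes\bar\F$, which has codimension at least four in
$\bar\F[s]_{\leq n}$. This contradicts Lemma~\ref{codim}.
\end{proof}

\end{document}
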